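# Lower Bounds for Legalization Beyond Two Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

When the rows and the left-to-right order of $n$ cells of single- and double-row height are prescribed, the Double Row Algorithm of Hougardy, Neuwohner and Schorr minimizes quadratic cell movement within two rows in time $\mathcal O(n\log n)$. It relies on summarizing cells by piecewise quadratic functions with $\mathcal O(n)$ kinks. We show how far this approach extends for *weighted* quadratic movement. As a function of the row length, the optimum cost has $\Theta(n^2)$ kinks in the worst case for three rows, and it can have $n^{\Omega(\log n)}$ kinks for four rows.

We also study the task of computing the optimum cost of every prefix of the cell list, which arises when cells are inserted one at a time. In the algebraic computation tree model, it takes $\Theta(n\log n)$ steps for two rows and $\Omega(n\log^2 n)$ steps for four. Under the Strong Exponential Time Hypothesis, four rows require time $n^{2-o(1)}$. Our lower bounds for three and four rows use two different cell weights. They do not bound the time needed to solve a single instance.

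## 1 Introduction

*Legalization* removes the overlaps left by Global Placement while moving the cells as little as possible. Many legalizers first choose rows and a left-to-right order, and then optimize the $x$-coordinates. For a single row, the second step is solved by the *Clumping Algorithm* [12], in linear time if the costs are quadratic. This algorithm is incremental. The Abacus legalizer [14] exploits this by tentatively appending each cell to several rows and comparing the resulting optimum costs, measured as weighted squared movement. In statistics, the corresponding task is called prefix isotonic regression. It takes linear time for squared errors and time $\Theta(n\log n)$ for absolute errors [15].

Cells of double-row height couple neighboring rows. For whole chips, the fixed-order problem has been approached through linear complementarity [5] and min-cost flows [13]. Hougardy, Neuwohner and Schorr [10] retain the Clumping Algorithm for a pair of rows. They replace the single-row cells by convex piecewise quadratic costs on the double-row cells, bound the number of kinks linearly, and obtain a running time of $\mathcal O(n\log n)$. Their legalizer treats disjoint pairs of rows separately, so one would like to have the same method, ideally in incremental form, for three or four rows.

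The fixed-order problem is dual to a convex flow problem, and several lower bounds are known for flows and paths. Zadeh's networks [17] have cost curves with exponentially many breakpoints, and Disser and Skutella [8] encode NP-hard problems in such curves. These constructions nest cycles to unbounded depth, so they do not directly fit into a bounded number of rows. Gajjar and Radhakrishnan [9] obtain $n^{\Omega(\log n)}$ breakpoints for parametric shortest paths in planar graphs, without bounding the width. Dahlgaard [7] shows that incremental maximum flow in sparse graphs needs time $n^{1-o(1)}$ per update under the Strong Exponential Time Hypothesis (SETH). For dynamic shortest paths in planar graphs, Abboud and Dahlgaard [1] prove a conditional bound of $n^{1/2-o(1)}$ per operation. None of these results covers a strip of constant height that only grows at one end.

In this paper, we prove lower bounds in exactly this setting. The table lists our worst-case results for weighted quadratic movement and real coordinates.

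| Rows | Kinks of the optimum cost | Computing the costs of all prefixes |
|---|---|---|
| 2 | $\Theta(n)$ | $\Theta(n\log n)$ arithmetic steps |
| 3 | $\Theta(n^2)$ | open |
| 4 | at least $n^{\Omega(\log n)}$ | $\Omega(n\log^2 n)$ arithmetic steps; time $n^{2-o(1)}$ under SETH |

The upper bounds for two rows follow from the method of [10]. The lower bounds for four rows come from a construction in which the cells read off the digits of the row length and evaluate prescribed functions of them. Since four rows leave little room, intermediate results have to be erased and recomputed. This idea is borrowed from reversible and bounded-register computation [2, 4].

Section 2 defines the problems and settles the case of two rows. Section 3 introduces contact systems, in terms of which we describe our instances. Section 4 contains the main construction, and Section 5 derives the lower bounds for four rows from it. Section 6 treats three rows.

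## 2 Preliminaries

This section collects the notions and tools used later.

- Section 2.1 defines the $r$-Row Problem and the Prefix Problem and relates them to each other.
- Section 2.2 shows that the running time of [10] is optimal for the Prefix Problem on two rows.

### 2.1 The $r$-Row Problem and the Prefix Problem

**Definition 2.1 ($r$-Row Problem).**

*Instance:*
- a list of cells $C_1,\dots,C_n$, each assigned to one row or to two adjacent rows out of $r$,
- widths $w(C_i)>0$, weights $\omega_i>0$ and targets $t_i\in\mathbb R$, and
- boundaries $x_{min},x_{max}$ for which the constraints below are feasible.

*Task:* Find real coordinates minimizing $\sum_i\omega_i(x_i-t_i)^2$ subject to
- $x_{min}\le x_i\le x_{max}-w(C_i)$ for all $i$, and
- $x_i+w(C_i)\le x_j$ whenever $i<j$ and the two cells share a row.

For an instance $I$, let $\Phi_I(X)$ be the optimum cost when $x_{max}$ is replaced by $X$. As for any strictly convex quadratic program, the optimum solution is unique, continuous and piecewise affine in $X$. Hence $\Phi_I$ is piecewise quadratic, and a *kink* is a point at which its polynomial changes. If $I$ is followed by a cell covering all rows, then $\Phi_I$ is the function that an elimination in the style of [10] has to attach to that cell.

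We detect kinks by *third differences* $f(X)-3f(X+h)+3f(X+2h)-f(X+3h)$. A continuous function on an interval is a polynomial of degree at most two if and only if all its third differences vanish.

**Definition 2.2 (Prefix Problem).**

*Instance:* An instance of the $r$-Row Problem.

*Task:* For every $k$, compute the optimum cost of the instance restricted to $C_1,\dots,C_k$.

Our unconditional time bounds refer to *algebraic computation trees*, which apply $+,-,\times,/$ and sign tests to the real input data. The tree may depend on $n$ and on the row assignment.

A *run* is a maximal sequence of single-row cells that are consecutive in a row. Solve a run without boundaries by the Clumping Algorithm. Let $c$ be the resulting cost. For each block $\beta$, let $\Omega_\beta$ be its total weight, and let $y_\beta$ be its position minus the width of all cells of the run that precede it. We write $(x)_+:=\max\{0,x\}$.

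**Lemma 2.3 ([10, Sections 2.1 and 4]).** *If the boundaries of a single row with convex costs are tightened, an optimum solution arises by moving each cell to the nearest point of its new feasible range. In particular, a run of total width $w$ that is confined to $[y,y']$, where $y+w\le y'$, has optimum cost*
$$c+\sum_\beta\Omega_\beta\,(y-y_\beta)_+^2+\sum_\beta\Omega_\beta\,(y_\beta+w-y')_+^2 .$$

We call the two sums the *left* and *right terms* of the run. They allow us to eliminate all single-row cells. What remains are the double-row cells with difference constraints and strictly convex costs, plus a function of $X$ alone. These functions have $\mathcal O(n)$ kinks in total.

**Lemma 2.4.** *Let $r$ be even, let $x_{max}=X_0>X_1>\dots>X_q$, and let $I$ be feasible for $X_q$. For $i=1,\dots,q$, append a stack of $r/2$ double-row cells covering all rows, each of width $X_{i-1}-X_i$, weight $1$ and target $X_0$. Then the prefix ending with the $i$-th stack has optimum cost*
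$$\Phi_I(X_i)+\frac r2\sum_{l\le i}(X_{l-1}-X_i)^2 .$$

*Proof.* Packing the stacks against the right boundary is best for each of their cells, and it leaves the most room for $I$. ∎

All $q$ correction terms can be computed in $\mathcal O(q)$ steps using running sums.

### 2.2 The Prefix Problem for two rows

**Theorem 2.5.** *For $r=2$, the function $\Phi_I$ has $\mathcal O(n)$ kinks, and the Prefix Problem can be solved with $\mathcal O(n\log n)$ arithmetic operations and comparisons. Both bounds are tight, even for unit weights.*

*Proof.* After eliminating the runs, a single row of double-row cells remains. By Lemma 2.3, each of its cells is placed at $\min\{x_i^*,X-c_i\}$ for constants $x_i^*,c_i$. This gives $\mathcal O(n)$ kinks.

For the Prefix Problem, let $C$ be the last double-row cell so far, or the left boundary if there is none. Let $F(x)$ be the optimum cost of all cells so far if $C$ is placed at $x$ and the right boundary is ignored. We store the convex function $F$ as a quadratic polynomial plus terms $\Omega\cdot(x-y)_+^2$ with $\Omega\in\mathbb R$. The terms are kept in a balanced search tree ordered by $y$, with a global offset and subtree sums of the coefficients. Insertion, deletion, evaluation and minimization over an interval then take $\mathcal O(\log n)$ steps. The right terms of the two runs following $C$ are kept in trees of the same kind. The optimum cost of the current prefix is the minimum of $F$ over the feasible range of $C$, plus these right terms at $y'=x_{max}$.

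Appending a single-row cell changes an amortized constant number of blocks, and hence of terms. When a double-row cell is appended, let $x^*$ minimize $F$, and let $\Delta$ be the width of $C$ plus the larger of the two run widths. The new function is $F(\min\{x^*,x-\Delta\})$ plus the right terms of the two runs and the cost of the new cell. To obtain the first summand, we delete the terms to the right of $x^*$, insert one term at $x^*$ and shift. If $x^*$ is the left end of the domain, the summand is constant and we delete all terms. There are $\mathcal O(n)$ insertions overall, which proves the upper bound.

For the lower bounds, let $x_{min}=0$ and $x_{max}=4k+1$. For $i=1,\dots,k$, append a top cell of width $3$, a bottom cell of width $1$ and a double-row cell of width $1$. The $i$-th bottom cell has target $4i-1-a_i$ with $a_i\in(0,1)$, and all other targets are $x_{max}$. For $X=x_{max}-\tau$ with $\tau\in[0,1]$, it is feasible, and hence optimal, to put every cell at the minimum of its target and its rightmost feasible position. Thus $\Phi_I(X)$ equals $\sum_i(\tau-a_i)_+^2$ plus a quadratic polynomial in $\tau$ that does not depend on $a$. For distinct $a_i$, this function has $k$ kinks.

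Apply Lemma 2.4 with $\tau=1/k,2/k,\dots,1$. On each of the $k^k$ open boxes of the corresponding grid in $(0,1)^k$, the output is a different tuple of polynomials in $a$. Each box contains an open set of inputs that reach the same leaf of the tree, and a leaf outputs fixed rational functions. So there are at least $k^k$ leaves, and the depth is $\Omega(k\log k)$. ∎

## 3 Contact Systems

In this section, we

- introduce a model that permits linear costs and rigid connections between cells, and
- show that the $r$-Row Problem simulates it using two weights.

**Definition 3.1 (Contact System).**

*Instance:*
- a list of double-row cells in $r$ rows, some of which are *heavy*, followed by a *wall* that covers all rows,
- a coefficient $c_i$ for each cell, and
- a set of *links*. If $i$ immediately precedes $j$ in some row, this adjacency may carry either a *contact* $u_j-u_i\le\ell$ or a *bond* $u_j-u_i=\ell$. We call $\ell$ its *offset*.

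*Task:* Given the value $u_{wall}=\tau$, minimize $\sum_ic_iu_i+\frac12\sum_{i\text{ heavy}}u_i^2$ subject to the links.

We denote the optimum value by $\Psi(\tau)$. The variable $u_i$ should be read as the displacement of cell $i$ to the left.

**Lemma 3.2.** *Consider a contact system with $n_0$ cells and a set $T\subseteq\mathbb R$. Let $V\ge1$ bound the absolute values of all coefficients, all offsets, all $\tau\in T$, and the entries of some optimum solution for each $\tau\in T$. Let $W\ge1$, $\Lambda:=10n_0VW$ and $\bar X:=4(n_0+1)\Lambda$. In $\mathcal O(n_0)$ steps, one can construct an affine function $A$ and an instance $I$ of the $r$-Row Problem, with at most $3n_0$ cells and weights in $\{1,W\}$, such that*
$$0\le\Phi_I(\bar X-\tau)-A(\tau)-2W\,\Psi(\tau)\le3n_0V^2\qquad\text{for all }\tau\in T.$$
*Integral data yield an integral instance.*

*Proof.* We first remove the bonds. Let $u^*$ be the bounded optimum solution for some $\tau\in T$. Its Lagrange multipliers form a flow on the links, in which the net outflow of each cell is the partial derivative of the cost. After cancelling cycles, every multiplier has absolute value at most $L:=2n_0V$.

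Replace each bond by a contact with the same offset, and add $L(\ell-u_j+u_i)$ to the cost. Increasing the multipliers of the former bonds by $L$ makes them nonnegative and certifies that $u^*$ is still optimal, with the same value. Up to an affine function of $\tau$, the new cost has the same form as before, with coefficients $|c'_i|\le V+4L\le9n_0V$.

Give the $i$-th cell the width $\Lambda$ and the *base position* $b_i:=4i\Lambda$, and give the wall the base position $\bar X$. Put $x_{min}:=0$ and $x_{max}:=\bar X+V$. For each link from $i$ to $j$, insert a single-row *filler* into the respective row, with base position $b_i+\Lambda$ and width $b_j-b_i-\Lambda-\ell$. Weights and targets are as follows:

- A heavy cell has weight $W$ and target $b_i+c'_i$.
- Any other double-row cell has weight $1$ and target $b_i+Wc'_i$.
- A filler has weight $1$, and its target is its base position.

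Write each coordinate as the base position minus $u$. A filler then fits if and only if $u_j-u_i\le\ell$. Expanding the squares shows that, up to an affine function $A(\tau)$, the cost of a placement is $2W$ times the modified cost of the system, plus the sum of $u^2$ over all cells that are not heavy. This proves the left inequality.

For the right inequality, take $u^*$ and let each filler abut its left neighbor. All displacements are at most $V$ in absolute value, while adjacencies without a link have a base gap of at least $3\Lambda$. So this placement is feasible. ∎

**Remark.** In every row of $I$, the targets increase from left to right. The prescribed order is thus the one a legalizer would infer from them.

## 4 Encoding Functions in Four Rows

Let $m\ge2$ and $d,N,R\ge1$ be integers. Suppose we are given tables $\psi_{hj}:\{0,\dots,m-1\}\to\{-R,\dots,R\}$ for $h\le N$ and $j\le d$. Our goal is to make the optimum cost reveal
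$$Q(z):=\sum_{h=1}^N\Big(\sum_{j=1}^d\psi_{hj}(z_j)\Big)_+$$
when the position of the right boundary encodes the digit vector $z\in\{0,\dots,m-1\}^d$.

- Section 4.1 introduces ladders, a class of contact systems with a simple optimality criterion.
- Section 4.2 builds a ladder that extracts digits.
- Section 4.3 verifies the construction and derives Theorem 4.4.

### 4.1 Ladders

We write $U$, $M$ and $D$ for cells covering rows 1–2, 2–3 and 3–4, respectively. A *ladder* starts with two cost-free cells $UD$ and continues with a sequence of *elements*. Between two elements, let $a^+$ be the displacement of the latest $U$-cell and $a^-$ that of the latest $D$-cell. We call these the two *rails* and put $\delta:=a^+-a^-$. For $\sigma\in\{+,-\}$, there are three kinds of elements.

- A *mass* leaves the rails unchanged and costs $\frac12\big((a^+)^2+(a^-)^2\big)$.
- A *$\sigma$-gate* $(\ell,\theta)$ increases $a^\sigma$ by a freely chosen amount in $[0,\ell]$ and costs $\theta$ times this amount.
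- A *$\sigma$-rung* $(g,\theta)$ with $g\ge0$ leaves the rails unchanged and costs $g\cdot(\sigma\delta-\theta)_+$.

At the end, we require $a^+=a^-=\tau$.

Every ladder is a contact system. The first $U$-cell of an element is bonded to its predecessor in row 1, and the first $D$-cell to its predecessor in row 4. The last cells of these two rows are bonded to the wall. All bonds have offset $0$.

A mass consists of two heavy cells $UD$. A $+$-gate consists of four cells $MUM'U'$, linked as in Figure 1. The contact from $M$ to $U$ has offset $0$, and the one from $U$ to $M'$ has offset $\ell$. Together with the bonds, they say that $0\le u_{U'}-u_U\le\ell$. The cost is $\theta(u_{U'}-u_U)$.

```
row 1   ======[ U ]       [ U']===
row 2   [ M ]|[ U ]|[ M']=[ U']
row 3   [ M ]=======[ M']
row 4   ==========================
```
*Figure 1: A $+$-gate. Bonds are drawn as `=` and contacts as `|`.*

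A $+$-rung consists of three cells $MUD$, with contacts $u_U-u_M\le\theta$ and $u_D-u_M\le0$ and cost $g(u_M-u_D)$. Minimizing over $u_M$ gives $g(\delta-\theta)_+$. The elements for $\sigma=-$ are the mirror images.

Given a feasible solution, we define *forces* $p^+,p^-$ from left to right. Both start at $0$. A mass adds $a^\sigma$ to $p^\sigma$ for both signs. A $\sigma$-rung is *active* if $\sigma\delta>\theta$, in which case it adds $g$ to $p^\sigma$ and subtracts $g$ from $p^{-\sigma}$. Nothing else changes the forces.

**Lemma 4.1.** *A feasible solution is optimal if at every $\sigma$-gate $(\ell,\theta)$, either the increase is $\ell$ and $p^\sigma\ge\theta$, or the increase is $0$ and $p^\sigma\le\theta$.*

*Proof.* Take another feasible solution, and let $\Delta^\sigma$ be its value of $a^\sigma$ minus the given one. We claim that the cost of each element grows by at least the amount by which $p^+\Delta^++p^-\Delta^-$ grows across that element. For masses and rungs, this is the subgradient inequality. For a gate whose increase changes by $x$, it reads $(\theta-p^\sigma)x\ge0$, which holds by assumption. The expression $p^+\Delta^++p^-\Delta^-$ vanishes at both ends of the ladder, so summing over all elements proves the lemma. ∎

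### 4.2 Reading digits

Put
$$S:=2N(3^d-1),\qquad B:=10SmR,\qquad Y_j:=B^{d+1-j},\qquad E:=2S^2mY_1 .$$
For a digit vector $z$, let $y_j:=z_jY_j$ and $\tau(z):=E\sum_jy_j$.

We build a ladder from left to right, independently of $z$. In doing so, we maintain a *state* consisting of the number $s$ of masses so far, vectors $\kappa,\gamma\in\mathbb Z^d$ and a function $\rho$ of $z$. All of these are initially zero. In Section 4.3 we show that for $\tau=\tau(z)$, an optimum solution satisfies
$$\delta=\sum_j\gamma_jy_j+\rho(z),\qquad p^\sigma=E\Big(\sum_j(s+\sigma\kappa_j)\,y_j+\varepsilon^\sigma\Big)\quad\text{with }|\varepsilon^\sigma|\le1. \tag{1}$$
A gate compares a force with a threshold, and a rung compares $\delta$ with a threshold. Either can therefore detect the most significant digit that has a nonzero coefficient in (1). We use three operations.

- **Mass** appends a mass and increments $s$.
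- **Read**$(j,\sigma,\varphi)$ takes a nondecreasing integer function $\varphi$ with $\varphi(0)=0$. For $k=1,\dots,m-1$, it appends a $\sigma$-gate with $\ell=\varphi(k)-\varphi(k-1)$ and $\theta=E(s+\sigma\kappa_j)(k-\frac12)Y_j$. Its purpose is to add $\sigma\varphi(z_j)$ to $\delta$. It is *admissible* if $s+\sigma\kappa_i=0$ for all $i<j$ and $s+\sigma\kappa_j\ge1$.
- **Transfer**$(j,\sigma,c)$ appends, for $k=1,\dots,m-1$, a $\sigma$-rung with $g=cEY_j$ and $\theta=(k-\frac12)Y_j$. It adds $\sigma c$ to $\kappa_j$. It is *admissible* if $c\ge0$, $j<d$, $\gamma_i=0$ for all $i<j$, and $\gamma_j=\sigma$.

To read digit $j$, we first have to cancel all more significant digits from one of the forces. Algorithm 1 does so with the help of the other force. Here $\lambda_i(k):=kY_i$.

> **Algorithm 1: Add$(j,\sigma,\varphi)$**
>
> 1. Set $s^*\gets s+(3^{j-1}+1)/2$ and perform Mass.
> 2. For $i=j-1,\dots,1$: call Add$(i,-\sigma,\lambda_i)$, then perform Transfer$(i,-\sigma,s^*+\sigma\kappa_i)$.
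> 3. Perform Read$(j,\sigma,\varphi)$.
> 4. For $i=1,\dots,j-1$: call Add$(i,\sigma,\lambda_i)$.

The variable $s^*$ is local to the call. In a recursive call, where $\varphi=\lambda_j$, we record the effect of line 3 by adding $\sigma$ to $\gamma_j$. In a top-level call, we record it by adding $\sigma\varphi(z_j)$ to $\rho$.

**Lemma 4.2.** *Suppose that Add$(j,\sigma,\varphi)$ is called in a state with*
$$\gamma_i=0\ \text{ for } i<j\qquad\text{and}\qquad|\kappa_i|\le s\ \text{ for } i\le j. \tag{2}$$
*Then all its operations are admissible, it appends $3^{j-1}$ masses, and (2) holds again when it returns. It does not change $\kappa_j,\dots,\kappa_d$, and its only net effect on $\gamma$ and $\rho$ is that of its own line 3.*

*Proof.* We use induction on $j$. Line 1 and the calls in line 2 append $1+\sum_{i<j}3^{i-1}=(3^{j-1}+1)/2$ masses. Hence $s\le s^*$ during line 2, and $s=s^*$ in line 3.

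At the start of iteration $i$ of line 2, we have $\gamma_1=\dots=\gamma_i=0$ and $|\kappa_1|,\dots,|\kappa_i|\le s$. So the induction hypothesis applies. The recursive call sets $\gamma_i=-\sigma$ and preserves the other conditions. As $s^*+\sigma\kappa_i\ge0$, the transfer is admissible, and it sets $\kappa_i=-\sigma s^*$. Later iterations do not change $\kappa_i$ or $\gamma_i$.

In line 3, we therefore have $s+\sigma\kappa_i=0$ for all $i<j$. Since $\kappa_j$ is unchanged and $s$ has grown, we also have $s+\sigma\kappa_j\ge1$. So the read is admissible, and $|\kappa_i|\le s$ holds for all $i\le j$.

Iteration $i$ of line 4 starts with $\gamma_1=\dots=\gamma_{i-1}=0$. It resets $\gamma_i$ to $0$ and preserves the bounds on $\kappa$. The total number of masses is $1+2\sum_{i<j}3^{i-1}=3^{j-1}$. ∎

Define $\varphi^0(k):=2Rk$ and $\varphi_{hj}(k):=\psi_{hj}(k)-\psi_{hj}(0)+2Rk$. These functions are nondecreasing, vanish at $0$ and are bounded by $2Rm$. For $g\in\{0,1\}$, the ladder $\mathcal L_g$ is obtained by performing the following steps for $h=1,\dots,N$.

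1. For $j=1,\dots,d$, call Add$(j,+,\varphi_{hj})$ and Add$(j,-,\varphi^0)$.
2. Append a *test*, namely the $+$-rung $\big(g,-\sum_j\psi_{hj}(0)\big)$.
3. For $j=1,\dots,d$, call Add$(j,+,\varphi^0)$ and Add$(j,-,\varphi_{hj})$.

By Lemma 4.2, every top-level call starts and ends with $\gamma=0$ and $|\kappa_i|\le s$ for all $i$. So all operations are admissible. There are $S$ masses, $S$ reads and at most $S$ transfers, which gives $\mathcal O(Sm)$ cells. At all times,
$$s\le S,\qquad|\kappa_j|\le S,\qquad|\gamma_j|\le1,\qquad|\rho|\le2dRm\le B .$$
At the end of the ladder, $\gamma$ and $\rho$ are zero.

### 4.3 The optimum solution

Let $\Psi_g$ denote the optimum value of $\mathcal L_g$.

**Lemma 4.3.** *For every digit vector $z$, we have $\Psi_1(\tau(z))-\Psi_0(\tau(z))=Q(z)$. Both values are attained by solutions whose entries are bounded by $B^{\mathcal O(d)}$.*

*Proof.* In every read of digit $j$, choose the increase $\ell$ at the $k$-th gate if $z_j\ge k$, and the increase $0$ otherwise. The read then adds $\sigma\varphi(z_j)$ to $\delta$. Let both rails end at $\tau:=\tau(z)$. This defines a feasible solution for both ladders. Since $\gamma$ and $\rho$ are zero at the end, $\delta$ starts at $0$, and the first equation of (1) holds between any two operations. Each read increases a rail by at most $mY_1$, so $|a^\sigma-\tau|\le SmY_1$ everywhere. This gives the bound on the entries.

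We will use that $\sum_{i>j}y_i\le2(m-1)Y_j/B$ and $1\le Y_j/B$ for all $j$.

Consider Transfer$(j,\sigma,c)$. As $j<d$, we have $|\rho|\le B\le Y_j/B$. By admissibility,
$$|\sigma\delta-z_jY_j|\le\sum_{i>j}y_i+|\rho|\le\frac{2m\,Y_j}{B}<\frac{Y_j}2 .$$
Hence exactly $z_j$ of its rungs are active. The transfer thus adds $cEy_j$ to $p^\sigma$ and subtracts the same amount from $p^{-\sigma}$, in accordance with the update of $\kappa_j$. A mass adds $\tau=E\sum_jy_j$ to both forces, up to an error of at most $SmY_1$. A test changes each force by at most $1$. The accumulated error is at most $S^2mY_1+N\le E$, which proves the second equation of (1).

Now consider Read$(j,\sigma,\varphi)$. By admissibility and (1),
$$\Big|\frac{p^\sigma}E-(s+\sigma\kappa_j)\,z_jY_j\Big|\le2S\sum_{i>j}y_i+1\le\frac{4Sm\,Y_j}B<\frac{Y_j}2 .$$
Since $s+\sigma\kappa_j\ge1$, the force $p^\sigma$ exceeds the threshold of the $k$-th gate if $z_j\ge k$, and it is below the threshold otherwise. By Lemma 4.1, our solution is optimal for both ladders.

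The two costs differ only in the tests. At the $h$-th test, $\delta=\sum_j\big(\psi_{hj}(z_j)-\psi_{hj}(0)\big)$, so this test costs $g\cdot\big(\sum_j\psi_{hj}(z_j)\big)_+$. ∎

All coefficients and offsets of the two ladders are integers bounded by $B^{\mathcal O(d)}$. We apply Lemma 3.2 to both, with $T$ the set of all $\tau(z)$, a common integer $V=B^{\mathcal O(d)}$, and $W:=6n_0V^2$. Each of the two error terms then lies in $[0,W/2]$. Writing $X(z):=\bar X-\tau(z)$, we arrive at the following statement.

**Theorem 4.4.** *Given the tables $\psi_{hj}$, one can construct in $\mathcal O(N3^dm)$ arithmetic steps an affine function $A$ and two instances $I_0,I_1$ of the 4-Row Problem such that*
$$\big|\Phi_{I_1}(X(z))-\Phi_{I_0}(X(z))-A(X(z))-2W\,Q(z)\big|\le W/2\qquad\text{for all }z.$$
*The instances have $\mathcal O(N3^dm)$ cells, weights in $\{1,W\}$ with $W\ge6$, and integral data bounded by $(NmR3^d)^{\mathcal O(d)}$. The values $X(z)<x_{max}$ are affine in $z$ and strictly decreasing in lexicographic order.*

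## 5 Lower Bounds for Four Rows

We now apply Theorem 4.4 to two choices of tables.

- The parity of the last digit yields the two unconditional bounds.
- Inner products yield the bound under SETH.

**Theorem 5.1.** *For all large $n$, there is an instance $I$ of the 4-Row Problem with at most $n$ cells, two distinct weights and integral data of $\mathcal O(\log^2n)$ bits such that $\Phi_I$ has at least $n^{\frac14\log_3n-\mathcal O(1)}$ kinks.*

*Proof.* Let $N=R=1$, $m=4\cdot3^d$ and $\psi_{1d}(k)=k\bmod2$, and let all other tables be zero. Then $Q(z)=z_d\bmod2$. The instances have $\mathcal O(9^d)$ cells, so we may take $d=\frac12\log_3n-\mathcal O(1)$.

Split the digit vectors into $m^d/4$ lexicographically consecutive groups of four. The points $X(z)$ of a group are equally spaced, and different groups span disjoint intervals. On a group, $Q$ takes the values $0,1,0,1$. The third difference of $\Phi_{I_1}-\Phi_{I_0}$ thus has absolute value at least $2W\cdot4-8\cdot W/2>0$. Hence one of the two functions has a kink in each of these intervals, and one of them has at least $m^d/8\ge3^{d^2}/2$ kinks. ∎

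Consequently, no algorithm that lists the pieces of these cost functions runs in polynomial time on four rows.

For the next result, we use Ben-Or's theorem [3]: an algebraic computation tree deciding membership in a subset of $\mathbb R^n$ with $K$ connected components has depth $\Omega(\log K)-\mathcal O(n)$.

**Theorem 5.2.** *Algebraic computation trees for the Prefix Problem on four rows need depth $\Omega(n\log^2n)$, even if only two distinct weights occur.*

*Proof.* Take $I_0,I_1$ from the previous proof and let $f:=\Phi_{I_1}-\Phi_{I_0}-A$. Along the points $X(z)$, the value of $f$ is alternately at most $W/2$ and at least $3W/2$. Let $Z$ be the set of all tuples $X_1>\dots>X_n$ between the smallest and the largest $X(z)$ such that $f(X_i)>W$ for all $i$.

Different choices of $n$ points $X(z)$ with odd $z_d$ lie in different components of $Z$, because some coordinate would have to pass a point with even $z_d$. So $Z$ has at least $\binom{m^d/2}{n}=2^{\Omega(n\log^2n)}$ components. By Lemma 2.4, membership in $Z$ can be decided by solving two Prefix Problems with $\mathcal O(n)$ cells and performing $\mathcal O(n)$ further steps. ∎

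The *Orthogonal Vectors Problem* asks whether two sets of $N$ vectors in $\{0,1\}^D$ contain an orthogonal pair, with one vector from each set. SETH implies that for every $\varepsilon>0$, there is a $c$ such that this problem cannot be solved in time $\mathcal O(N^{2-\varepsilon})$ for $D=\lceil c\log_2N\rceil$ [11, 16].

**Theorem 5.3.** *Assume SETH and let $\varepsilon>0$. No algorithm solves the Prefix Problem on four rows in time $\mathcal O(n^{2-\varepsilon}\log^{\mathcal O(1)}\Gamma)$, where $\Gamma$ bounds the integral input data. This holds even if only two distinct weights occur and each cost may be reported with an additive error of $1$.*

*Proof.* Suppose there is such an algorithm, where without loss of generality $\varepsilon\le1$. Fix any $c$, and let $d:=\lceil4c/\varepsilon\rceil$. Pad the vectors with zeros and split them into $d$ blocks of equal length. We regard each block as a digit, so that $m=\mathcal O(N^{c/d})$. Let $v_{hj}$ be the $j$-th block of the $h$-th vector of the first set, and define
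$$\psi_{h1}(k):=1-\langle v_{h1},k\rangle,\qquad\psi_{hj}(k):=-\langle v_{hj},k\rangle\quad\text{for }j>1.$$
We may take $R=D$. Then $Q(z)$ is the number of vectors in the first set that are orthogonal to $z$.

Construct $I_0$ and $I_1$. Sort the values $X(z)$ for the vectors $z$ of the second set, and append the corresponding cells from Lemma 2.4 to both instances. Two calls of the algorithm determine $2W\,Q(z)$ for all these $z$ up to an error of $W/2+2<W$. Hence they determine $Q(z)$ exactly.

Since $d$ is constant, we have $n=\mathcal O(N^{1+\varepsilon/4})$ and $\Gamma=N^{\mathcal O(1)}$. The total running time is therefore $N^{2-\varepsilon/2}\log^{\mathcal O(1)}N$. As $c$ was arbitrary, this contradicts SETH. ∎

**Remark.** The dual of a single prefix is a flow problem with separable convex quadratic costs. For polynomially bounded data, such problems can be solved to high accuracy in almost linear time [6]. In this regime, Theorem 5.3 says that solving every prefix from scratch already achieves the best possible exponent.

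## 6 The Case of Three Rows

It remains to locate the transition between two and four rows.

- Lemma 6.1 shows that three rows admit only quadratically many kinks.
- Lemma 6.2 provides a matching example.

We call a double-row cell *upper* if it covers rows 1–2, and *lower* if it covers rows 2–3.

**Lemma 6.1.** *For $r=3$, the function $\Phi_I$ has $\mathcal O(n^2)$ kinks.*

*Proof.* The optimum solution $x(X)$ is nondecreasing in $X$. Indeed, for $X<X'$, the componentwise minimum and maximum of $x(X)$ and $x(X')$ are feasible for $X$ and $X'$, respectively. They have the same total cost as the two optima, so by uniqueness the minimum equals $x(X)$.

Eliminate the runs by Lemma 2.3. Every remaining constraint joins two double-row cells or boundaries that are consecutive in some row. Split the domain into finitely many open intervals on which $x$ is affine and the set of tight constraints is constant. On such an interval, let $\mathcal M$ be the set of cells connected to the right boundary by tight constraints. These cells move with speed $1$.

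Call a set $\mathcal A$ of cells *detached* if no tight constraint joins it to another cell or to the right boundary. In this case, $x_{\mathcal A}$ is locally optimal for the problem restricted to $\mathcal A$ without a right boundary. It therefore equals the unique optimum $x^{\mathcal A}$ of that problem, which does not depend on $X$.

Let $\mathcal P$ consist of the upper cells that precede all upper cells of $\mathcal M$, and of the lower cells that precede all lower cells of $\mathcal M$. The cells outside $\mathcal M\cup\mathcal P$ form maximal intervals of upper cells and maximal intervals of lower cells. We claim that $\mathcal P$ and all these intervals are detached.

A constraint between two cells of the same type joins consecutive cells of that type. So it suffices to consider a constraint between an upper and a lower cell, both outside $\mathcal M$. These two cells are consecutive in the middle row and together cover all three rows. Hence no constraint leads from a cell before them to a cell after them or to the right boundary. It follows that all of $\mathcal M$ lies after them, so both belong to $\mathcal P$. This proves the claim.

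Thus every cell outside $\mathcal M$ is at rest and lies in a detached set from a fixed family of $\mathcal O(n^2)$ sets, namely the intervals of one type and the unions of two initial segments. For each set $\mathcal A$ of this family, the values $X$ with $x_{\mathcal A}(X)=x^{\mathcal A}$ form an interval, by monotonicity. A cell can only start or stop moving at an endpoint of one of these intervals. Again by monotonicity, each of the $\mathcal O(n)$ kinks created by the elimination is reached and left at most once. Between these $\mathcal O(n^2)$ events, $\Phi_I$ is a quadratic polynomial. ∎

**Lemma 6.2.** *For every $k$, there is an instance $I$ of the 3-Row Problem with $\mathcal O(k)$ cells and two distinct weights such that $\Phi_I$ has at least $k^2-1$ kinks.*

*Proof.* Consider the contact system with the cell list
$$U_1D_1\cdots U_kD_k\;\;G_1H_0\;G_2H_1\cdots G_{k+1}H_k .$$
The cells $U_j$ are upper, and the cells $D_j$ are lower. The cells $G_l$ and $H_l$ are upper for even $l$ and lower for odd $l$. Let $\eta_j:=1/(j+1)$. The links are as follows.

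- In the outer rows, bonds with offset $0$ form the chain $D_1,\dots,D_k,G_1$ and join $G_l$ to $H_l$ for $1\le l\le k$.
- In the outer rows, contacts with offset $0$ form the chain $U_1,\dots,U_k,H_0$ and lead from $H_l$ to $G_{l+2}$ for $0\le l<k$.
- In the middle row, there are contacts from $U_j$ to $D_j$ with offset $-\eta_j$, and from $G_{l+1}$ to $H_l$ with offset $1$.
- The cells $G_{k+1}$ and $H_k$ are bonded to the wall so that their displacements are $\tau$ and $\tau+1$, respectively.

Let $v_l$ be the common displacement of the cells $G_l,H_l$ that exist. Put $e_l:=v_l-v_{l+1}$ and $s_l:=e_l+e_{l+1}$. The constraints on these variables are $e_l\le1$, $e_k=1$ and $s_l\ge0$. In particular, $s_l\in[0,2]$ for $0\le l<k$.

Make $H_0$ and $G_1$ heavy, and let the linear cost be $\sum_j(u_{U_j}-v_1)-\sum_l\theta_ls_l$ with $\theta_l:=2(k+1)l$. The best choice for $u_{U_j}$ is $\max\{v_0,v_1+\eta_j\}$. The total cost then equals
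$$\mu^2+f(e_0)-\sum_l\theta_ls_l,\qquad\text{where}\quad f(e):=\frac{e^2}4+\sum_j\max\{e,\eta_j\}$$
and
$$\mu:=\frac{v_0+v_1}2=\tau+\frac12+\frac12\sum_ls_l,\qquad e_0=\sum_l(-1)^ls_l+(-1)^k .$$
The variables $e_l$ range over a compact set. So the minimum is always attained, and $\Psi$ is continuous.

Fix $0\le i<k$ and $1\le j\le k$. Set $e_l:=(-1)^l\eta_j$ for $l\le i$ and $e_l:=1$ for $l>i$. Then $s_l=0$ for $l<i$ and $s_l=2$ for $l>i$. The subgradients $\xi$ of $f$ at $\eta_j$ form an interval of length $1$ within $[0,k+1]$. For any such $\xi$, choose $\tau$ so that $\mu=\theta_i-(-1)^i\xi$. By convexity, changing the $s_l$ by amounts $\Delta_l$ increases the cost by at least
$$\sum_l\big(\mu+(-1)^l\xi-\theta_l\big)\Delta_l .$$
The coefficient of $\Delta_l$ is nonnegative for $l<i$, zero for $l=i$ and nonpositive for $l>i$. So our solution is optimal.

Hence, on an interval of length $1$, the function $\Psi(\tau)$ equals $(\tau+\frac12+\frac12\sum_ls_l)^2$ plus a constant. The sum $\sum_ls_l=1+(-1)^i\eta_j+2(k-1-i)$ takes a different value for each pair $(i,j)$. We thus have $k^2$ intervals carrying distinct polynomials.

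Between the midpoints of any two neighboring intervals, $\Psi$ has a nonzero third difference. Apply Lemma 3.2 to the finitely many points involved. For sufficiently large $W$, the corresponding third differences of $\Phi_I$ are nonzero as well, and each of them forces a separate kink. ∎

Combining the two lemmas gives the exact order of growth.

**Theorem 6.3.** *For the 3-Row Problem with arbitrary positive weights, the maximum number of kinks of $\Phi_I$ over all instances with $n$ cells is $\Theta(n^2)$.*

## 7 Conclusion

For weighted quadratic movement, the linear bound on the number of kinks behind the Double Row Algorithm does not extend beyond two rows. The worst case is quadratic for three rows and superpolynomial for four. Moreover, maintaining the optimum cost while cells are appended takes logarithmic amortized time for two rows, but almost linear amortized time for four unless SETH fails.

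Our constructions for three and four rows need a large ratio between the two weights, and we do not know whether the bounds hold for unit weights. We also leave open the complexity of the Prefix Problem on three rows, and whether $n^{\mathcal O(\log n)}$ is an upper bound on the number of kinks for four rows.
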